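\documentclass[11pt]{article}
\usepackage[a4paper,total={16cm,24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\eps}{\varepsilon}

\title{Rounding Imperfect Clones in Elections: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perfect clone is a set of candidates that forms an interval in every vote. We call $X$ an \emph{$\eps$-clone} if every vote has an interval that differs from $X$ in at most $\eps|X|$ candidates. We show that all $\eps$-clones of an election, of all sizes, can be made perfect at once. In polynomial time we compute a new election in which every $\eps$-clone $X$ is within $c\sqrt\eps|X|$ candidates of a perfect clone. Each voter keeps her preference between any two disjoint $\eps$-clones that each fill at least a $c\sqrt\eps$ fraction of a common $\eps$-clone. Here $c$ is a large absolute constant, and the two occurrences of $\sqrt\eps$ cannot both be replaced by $o(\sqrt\eps)$. The rounding does not need the votes. Given only a family of sets that have relative error at most $\eps$ in some unknown order, it finds in polynomial time an order in which each has relative error at most $c\sqrt\eps$.
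\end{abstract}

\section{Introduction}

Consider an election with many candidates. Similar candidates form groups at several scales: a coalition consists of parties, and a party consists of factions, which may overlap. A group that is contiguous in all the votes is a \emph{clone}~\cite{tid}. Clones underlie composition consistency~\cite{lll,ber} and algorithms for winner determination~\cite{cgs}. Their structure is fully understood: Elkind, Faliszewski, and Slinko~\cite{efs} showed that the clones of an election are described by a PQ-tree.

A single misplaced candidate destroys a clone. For this reason, Faliszewski et al.~\cite{fjlps} studied several kinds of \emph{imperfect} clones (see also~\cite{jlls,del}, and~\cite{ngs} for nearly group-separable elections). Among other results, they showed that finding an approximate clone of a given size and partitioning the candidates into approximate clones are both NP-hard. We ask about the structure of such clones. Are the imperfect clones of an election just a noisy view of the perfect clones of a similar election?

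One clone is easy to repair. The difficulty lies in repairing all of them together, because they nest to unbounded depth and overlap in long chains, and each repair disturbs the others. We measure the error of a set relative to its own size, since an absolute bound that suits a coalition says nothing about a faction. A small clone may then lie entirely within the noise of a large one. Nevertheless, the errors need not accumulate. Our results are as follows, where $c$ is an absolute constant.

\begin{enumerate}
\item All $\eps$-clones of an election can be rounded to perfect clones in polynomial time, with relative error $c\sqrt\eps$. The rounding keeps every voter's preference between two disjoint $\eps$-clones, provided that each fills at least a $c\sqrt\eps$ fraction of a common $\eps$-clone (Theorem~\ref{thm:election}).
\item The error and the fraction cannot both be $o(\sqrt\eps)$, even for two voters (Proposition~\ref{pro:lower}).
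\item The rounding can be computed from the sets alone. If they have relative error at most $\eps$ in some hidden ranking, then we find in polynomial time a ranking in which they have relative error at most $c\sqrt\eps$ (Theorem~\ref{thm:main}). This gives axes for approval elections that are nearly interval and for ordinal elections that are nearly single-peaked, in the same relative sense (Corollary~\ref{cor:axis}).
\end{enumerate}

The third result is a robust form of the consecutive-ones algorithms of Fulkerson and Gross~\cite{fg} and Booth and Lueker~\cite{bl}. Exact versions that allow errors are typically NP-hard~\cite{cmp,ddpt}. There are heuristics~\cite{lh}, and there is a constant-factor approximation for the different problem of seriating a dissimilarity matrix under $\ell_\infty$ noise~\cite{cs}. We know of no earlier efficient algorithm that bounds the relative error of every set by a function of $\eps$ alone that tends to zero with $\eps$. Chauve, Ma\v{n}uch, and Patterson~\cite{cmp} asked for a structure that represents all orders with small gaps, and noted that hardness stands in the way of an exact one. Theorem~\ref{thm:main} gives an approximate one for small relative errors.

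\section{Preliminaries}

We write $X\sd Y$ for the symmetric difference of $X$ and $Y$. All constants hidden by $O(\cdot)$ are absolute.

\paragraph{Elections.}
An \emph{election} $E=(C,V)$ has a finite set $C$ of candidates and a nonempty collection $V$ of votes. Each vote is a \emph{ranking}, that is, a strict linear order on $C$. An \emph{interval} of a ranking is a set of candidates on consecutive positions.

\paragraph{Clones.}
A ranking $v$ is \emph{$\eps$-compatible} with a nonempty set $X\subseteq C$ if $|X\sd I|\le\eps|X|$ for some interval $I$ of~$v$. It is $\eps$-compatible with a family if it is so with each member. A set is an \emph{$\eps$-clone} of $E$ if every vote is $\eps$-compatible with it. The $0$-clones are the \emph{perfect} clones. In the terminology of~\cite{fjlps}, every $(q,|X|)$-approximate clone $X$ with $q\le\eps|X|$ is an $\eps$-clone. Our notion also lets a few members be ranked far from the rest.

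\paragraph{Preferences Between Sets.}
Let $X$ and $Y$ be disjoint nonempty sets. A ranking \emph{prefers} $X$ to $Y$ if there are $X_0\subseteq X$ and $Y_0\subseteq Y$, holding at least $9/10$ of the respective sets, such that all of $X_0$ is ranked above all of $Y_0$. Two rankings \emph{agree} on $\{X,Y\}$ if both prefer $X$ to $Y$ or both prefer $Y$ to $X$. Disjoint members $X,Y$ of a family $\F$ form a \emph{$\gamma$-local pair} if some $Z\in\F$ satisfies $X\cup Y\subseteq Z$ and $|X|,|Y|\ge\gamma|Z|$.

\paragraph{Unions of Noisy Intervals.}
The union of many noisy sets may contain arbitrarily much noise. The next tool avoids this.

\begin{proposition}\label{pro:union}
Let $\eps\le1/100$. Suppose that each set $Y$ in a family $\mathcal G$ satisfies $|Y\sd I_Y|\le\eps|Y|$, where the $I_Y$ are intervals of one unknown ranking. Let $W=\bigcup_{Y\in\mathcal G}I_Y$. In polynomial time we can:
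\begin{enumerate}[label=(\alph*)]
\item compute a set $Z$ with $|Z\sd W|\le50\eps|W|$;
\item estimate $|I_A\cap W|$ within $50\eps|A|$, given a set $A$ that also has such an interval $I_A$ and is at least as large as each member of $\mathcal G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(T,N)=(C,|W|)$ for (a) and $(T,N)=(A,|A|)$ for (b). We solve the linear program
\[
\max\ \sum_{z\in T}y_z-2\eps\sum_{Y\in\mathcal G}w_Y|Y|
\quad\text{subject to}\quad
w\ge0,\quad 0\le y_z\le1,\quad y_z\le\sum_{Y\ni z}w_Y .
\]
Since $\sum_{z\in T\setminus W}y_z\le\eps\sum_Yw_Y|Y|$, the objective is at most $|T\cap W|-\sum_{z\in T}|y_z-\mathbf 1_W(z)|$.

Take a minimal subfamily whose intervals cover $W$ in case (a), or $W\cap I_A$ in case (b). It covers no candidate three times. In case (b) its intervals lie in a range of length at most $3(1+\eps)|A|$. So in both cases its sets have total size at most $7N$. The indicators of this subfamily and of its union have objective value at least $|T\cap W|-22\eps N$.

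Hence an optimal solution has $\sum_{z\in T}|y_z-\mathbf 1_W(z)|\le22\eps N$, and $Z=\{z: y_z\ge1/2\}$ differs from $T\cap W$ in at most $44\eps N$ candidates. We return $Z$ for (a) and $|Z|$ for (b).
\end{proof}

\section{Rounding Clone Structures}

Our main theorem concerns arbitrary set families. The constant $c$ is absolute throughout this section.

\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm that takes a family $\F$ of nonempty subsets of $C$ and a rational $\eps>0$. It either reports correctly that no ranking is $\eps$-compatible with $\F$, or outputs a ranking and nonempty sets $X'$, for $X\in\F$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $X'$ is an interval of the output ranking, and $|X\sd X'|\le c\sqrt\eps|X|$.
\item From every ranking $v$ that is $\eps$-compatible with $\F$, we can compute in polynomial time a ranking $v'$ in which all the sets $X'$ are intervals and which agrees with $v$ on all $c\sqrt\eps$-local pairs of $\F$.
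\end{enumerate}
\end{theorem}

The sets $X'$ do not depend on $v$, so they serve all voters at once. An election may have exponentially many $\eps$-clones, but we do not need to list them.

\begin{theorem}\label{thm:election}
Given an election $E=(C,V)$ and a rational $\eps>0$, we can compute in polynomial time an election $E'=(C,(v')_{v\in V})$ such that:
\begin{enumerate}[label=(\alph*)]
\item for every $\eps$-clone $X$ of $E$ there is a perfect clone $X'$ of $E'$ with $|X\sd X'|\le c\sqrt\eps|X|$;
\item each $v'$ agrees with $v$ on all $c\sqrt\eps$-local pairs of the family of $\eps$-clones of $E$.
\end{enumerate}
\end{theorem}

Part (b) is what makes this nontrivial, as otherwise all voters could copy one vote. It says that inside every $\eps$-clone, however small, the voters keep their preferences over its sizable subclones. The square root is necessary.

\begin{proposition}\label{pro:lower}
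Let $k\ge2$ be an integer and $\eps=1/k^2$. For some election with two voters, no election $E'$ satisfies Theorem~\ref{thm:election} with $\sqrt\eps/10$ in place of $c\sqrt\eps$ in (a) and $\sqrt\eps/3$ in place of $c\sqrt\eps$ in (b).
\end{proposition}

\begin{proof}
Take a candidate $w$ and disjoint sets with $|Q_1|=|Q_2|=k$ and $|P|=k^2-k$. The votes are
\[
v_1\colon w\succ Q_1\succ Q_2\succ P,\qquad v_2\colon Q_1\succ Q_2\succ w\succ P.
\]
The sets $\{w\}$, $Q_1$, $Q_2$ and their union $H$ are perfect clones, and any two of the first three form a $(\sqrt\eps/3)$-local pair. The set $A=Q_2\cup P$ is an $\eps$-clone.

Suppose that $E'$ exists. Then $H'=H$ and $|A\sd A'|\le k/10$. By (b), the vote $v_1'$ has $w\succ x\succ y$ for some $x\in Q_1\setminus A'$ and $y\in Q_2\cap A'$. Thus $w\notin A'$. Likewise, $v_2'$ has $x\succ y\succ w$ for some such $x$ and $y$. In that vote $A'$ lies between $x$ and $w$, so $A'\subseteq H$. But $A'$ contains a member of $P$.
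\end{proof}

An approval election is \emph{candidate interval}~\cite{el} if all its ballots are intervals of one ranking, called the axis. An ordinal election is single-peaked on an axis exactly if all top segments of all votes are intervals of that axis.

\begin{corollary}\label{cor:axis}
Let $\F$ consist of the nonempty ballots of an approval election, or of the nonempty top segments of the votes of an ordinal one. Let $\eps^*$ be the least $\eps$ for which some axis is $\eps$-compatible with $\F$. A $c\sqrt{\eps^*}$-compatible axis can be found in polynomial time.
\end{corollary}

\begin{proof}
The case $\eps^*=0$ is solved in~\cite{bl}. Otherwise, we apply Theorem~\ref{thm:main} for all $\eps=j/|X|$ with $X\in\F$ and $1\le j\le|X|$, and keep the best ranking.
\end{proof}

The next two sections prove Theorems~\ref{thm:main} and~\ref{thm:election}. Section~\ref{sec:templates} orders the endpoints of the hidden intervals wherever intersection sizes reveal their order. This yields a collection of templates. Section~\ref{sec:placing} uses one linear program, for all scales together, to place candidates and small templates inside larger ones.

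\section{Finding Templates}\label{sec:templates}

Fix a rational $\tau$ with $1000\sqrt\eps\le\tau\le2000\sqrt\eps$. We may assume that $\tau$ is below any absolute constant that we need. Otherwise $c\sqrt\eps\ge1$ for large enough $c$, there are no local pairs, and singletons $X'\subseteq X$ suffice.

For the analysis, fix any $\eps$-compatible ranking $v$ and intervals $I_X$ of $v$ with $|X\sd I_X|\le\eps|X|$. The algorithm never looks at them. If one of its steps cannot be carried out, or its output violates Theorem~\ref{thm:main}(a), then it reports that no such $v$ exists. We draw the candidate on position $i$ as the segment $[i-1,i]$, so sizes are lengths. Two intervals \emph{meet} if they share a candidate, and are disjoint otherwise.

\paragraph{Rows.}
We scan $\F$ by nondecreasing size and keep $X$ unless $|X\sd Y|\le20\tau|X|$ for a set $Y$ kept before. The kept sets are the \emph{rows}, and \emph{earlier} and \emph{later} refer to the order of this scan.

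\paragraph{Tests.}
A \emph{region} is the union of the intervals $I_Y$ over a specified family of rows. For a row $A$ and a region $W$ of rows no later than $A$, let
\[
\hit(A,W)=|I_A\cap W|,\qquad \miss(A,W)=|W\setminus I_A|,\qquad \exc(A,W)=|I_A\setminus W|.
\]
Let $y$ be one of these quantities, or a nonnegative difference of two hits of $A$. By Proposition~\ref{pro:union}, we can estimate $y$ within $200\eps(y+|A|)$. We call $y$ \emph{large} if its estimate exceeds $1.5\tau|A|$. Then:
\begin{itemize}[nosep]
\item if $y$ is large then $y>\tau|A|$, and if it is not large then $y<2\tau|A|$;
\item we can distinguish $y=0$ from $y\ge\tau^2|A|/4$.
\end{itemize}
The second fact is the reason for taking $\tau$ of order $\sqrt\eps$. We say that $A$ \emph{cuts} $W$ if $\hit(A,W)$ and $\miss(A,W)$ are both large.

\subsection{Clusters}

We build a forest whose nodes are \emph{clusters}. A cluster $U$ has a row as its \emph{head} and a region $W(U)$, which is an interval. Every root is either \emph{live} or \emph{retired}. We process the rows in order. For a row $X$ of size $s$ we do the following.
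\begin{enumerate}
\item Retire, for good, every live root whose region has estimated length below $100\tau s$.
\item Let $\mathcal N$ be the set of live roots $U$ for which $\hit(X,W(U))$ is large.
\item If $\exc(X,W(U))$ is not large for some $U\in\mathcal N$, record $X$ as a \emph{passenger} of one such $U$. No region changes.
\item Otherwise, create a live root $U$ with head $X$, children $\mathcal N$, and region $I_X\cup\bigcup_{H\in\mathcal N}W(H)$.
\end{enumerate}
In step 4, a child is \emph{hanging} if $X$ cuts its region, and \emph{inner} otherwise. The \emph{bead} $D(U)$ is the union of $I_X$ and the regions of the inner children. A cluster with a hanging child is a \emph{chain}. A \emph{tree} is a final root with its descendants, and its rows are their heads and passengers.

\begin{lemma}\label{lem:geometry}
Let $X$ be a row of size $s$.
\begin{enumerate}[label=(\alph*)]
\item After step 1, regions of live roots have length at least $99\tau s$ and those of retired roots at most $101\tau s$. Both before and after $X$ is processed, the regions of two live roots share at most $2\tau s$ candidates.
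\item Suppose that $X$ is the head of $U$. Each child sticks out of $I_X$ on at most one side, and at most one child hangs on each side. If $H$ hangs on the left, then $W(H)$ is an initial segment of $W(U)$ that ends in $I_X$. It extends more than $\tau s$ to the left of $D(U)$, and $|W(U)\setminus W(H)|>\tau s$. The same holds on the right.
\item If $X$ is the head of $U$, then $|D(U)|\le2s$, and every later row $A$ has $\exc(A,D(U))>5\tau|A|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The length bounds follow from step 1. For the overlap, by induction it suffices to compare a new root $U$ with a live root $U'\notin\mathcal N$. The interval $W(U)$ is covered by $I_X$ and the regions of at most two children. Each of these has length at least $99\tau s$ and shares at most $2\tau s$ candidates with $W(U')$. Hence $W(U)\cap W(U')$ has length at most $6\tau s$, and it is an end segment of $W(U)$. It lies in the covering interval that contains this end, so its length is at most $2\tau s$.

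(b) The region of each child meets $I_X$ and omits more than $\tau s$ of it, so it sticks out on at most one side. Two children hanging on the same side would share more than $2\tau s$ candidates. An inner child has at least $97\tau s$ candidates in $I_X$. If it sticks out on the left, then by (a) it starts after $W(H)$ does, and at least $97\tau s$ candidates of $W(H)$ precede it. The claims follow.

(c) The bead extends $I_X$ by at most $2\tau s$ on each side. Also $|A\setminus X|\ge|A\sd X|/2>10\tau|A|$. Thus $\exc(A,D(U))>(10\tau-2\eps-4\tau)|A|$.
\end{proof}

By (c), only chains have passengers. We next trim the regions so that they become exactly laminar. This is used only in the analysis. Going through the clusters in order of creation, let $S(U)$ be $W(U)$ with all earlier sets $S(U')\not\subseteq W(U)$ removed.

\begin{lemma}\label{lem:trim}
Let the head of $U$ have size $s$.
\begin{enumerate}[label=(\alph*)]
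\item $S(U)$ is an interval that omits at most $101\tau s$ candidates at each end of $W(U)$. Every earlier $S(U')$ lies in $S(U)$ or is disjoint from it.
\item For each child $H$, we have $S(H)\subseteq S(U)$, and $S(H)$ is disjoint from $S(U')$ for every $U'$ created between $H$ and $U$.
\item The maximal earlier sets inside $S(U)$ are those of the children, and some of length at most $101\tau s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction. An earlier cluster that is not a descendant of $U$ lies in or below a retired root or another live root. By Lemma~\ref{lem:geometry}(a), its region shares at most $101\tau s$ candidates with $W(U)$. Only such clusters are removed, and each removes an end segment. An earlier set contained in $W(U)$ lies within a removed set or is disjoint from all removed sets. This proves (a).

If $U'$ was created between $H$ and $U$, then $U'$ and $H$ were live roots together. Their regions share at most $2\tau s<|S(H)|$ candidates, so $S(H)$ and $S(U')$ are disjoint by (a). Hence $S(H)$ is maximal among the earlier sets and no part of it is removed. This gives (b) and (c).
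\end{proof}

\subsection{Telling the Ends Apart}

As with overlap components in the exact setting~\cite{fg}, a chain is rigid up to reversal.

\begin{lemma}\label{lem:spine}
For each cluster $U$ we can compute a sequence of beads, its \emph{spine}, whose union is $W(U)$. Consecutive beads meet, and the first and last beads contain opposite ends of $W(U)$.

Let $U$ be a chain and let $A$ be a row later than its head. Suppose that $A$ cuts $W(U)$ or that $\exc(A,W(U))$ is not large. Then we can estimate the length of the part of $W(U)\setminus I_A$ on the side of the first bead, and that of the part on the side of the last bead.
\end{lemma}

\begin{proof}
We use induction. The spine of $U$ is $D(U)$ with the spines of the hanging children attached on opposite sides. Each is turned so that the end covered by the head of $U$ is next to $D(U)$. For a child that is a chain, the test in Case 1 below finds this end. Any other child has a single bead. Lemma~\ref{lem:geometry}(b) gives the stated properties. So the union of an initial or final run of the spine is a segment at the corresponding end of $W=W(U)$.

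\emph{Case 1: $\exc(A,W)$ is large.} Then $T=I_A\cap W$ is an end segment with $|T|,|W\setminus T|>\tau|A|$. One of the two lengths is $0$ and the other is $\miss(A,W)$. We must find the end at which $T$ lies.

Some initial or final run has a union $M$ with $|M|,|W\setminus M|\ge\tau|W|/6$. To see this, let $s$ be the size of the head. If $|W|\le6s$, take a hanging child. Otherwise all beads are shorter than $|W|/3$, and we take the shortest initial run of length at least $|W|/3$. Using estimates, we find a run with $|M|,|W\setminus M|\ge\tau|W|/8\ge\tau^2|A|/4$.

If $T$ and $M$ are at the same end, then one of
\[
|T\setminus M|=\hit(A,W)-\hit(A,M)\qquad\text{and}\qquad|M\setminus T|=\miss(A,M)
\]
is zero. Otherwise they equal $\min(|T|,|W\setminus M|)$ and $\min(|M|,|W\setminus T|)$, and both are at least $\tau^2|A|/4$. We can distinguish these cases.

\emph{Case 2: $\exc(A,W)$ is not large.} Say that the last bead is on the right. Let $P$ be the union of the shortest final run for which $\hit(A,P)$ is large, and let $D$ be the first bead of this run. Then $P$ contains all of $W$ to the right of $I_A$. If it also had a candidate to the left of $I_A$, it would contain $I_A\cap W$. By minimality we would get $\exc(A,D)<4\tau|A|$, contrary to Lemma~\ref{lem:geometry}(c). So the length on the right is $\miss(A,P)$. The other side is symmetric.
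\end{proof}

\begin{lemma}\label{lem:bead}
Let $D$ be the bead of a cluster whose head has size $s$. Let $A$ be a later row with $\hit(A,D)>\tau|A|$ and $\miss(A,D)>\tau|A|$. Then $|A|\le s/\tau$, and $I_A$ covers exactly one end of $D$.

Let $J$ be a region of rows no later than $A$ that is an interval extending $D$ on one side only, by more than $\tau s$. Then we can decide whether $I_A$ covers the end of $D$ on that side.
\end{lemma}

\begin{proof}
We have $2\tau|A|<|D|\le2s$. By Lemma~\ref{lem:geometry}(c), $I_A$ sticks out of $D$ on exactly one side, by more than $5\tau|A|$. If this is the side of $J$, then $\hit(A,J)-\hit(A,D)\ge\min(5\tau|A|,\tau s)\ge\tau^2|A|$. Otherwise this difference is zero.
\end{proof}

\subsection{Ordering the Endpoints}

We now go down the forest, in the spirit of partition refinement~\cite{hmpv}. The two endpoints of $I_A$ start at the cluster of which $A$ is the head or a passenger. An endpoint that reaches a cluster either \emph{enters} a child or \emph{stops}. A row \emph{visits} $U$ if one of its endpoints reaches $U$. No visitor is earlier than the head.

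A child is \emph{open} if a visitor of its parent cuts its region. All other clusters, including the roots, are \emph{closed}. Hanging children are open.

The algorithm names two directions, left and right, at each cluster. An open cluster inherits these names from its parent. In a closed chain, left is the side of the first bead. In any other closed cluster the choice is immaterial, because the head is its only visitor and all its children are closed. When discussing a cluster, we read $v$ in the direction given by its names. We write $\ell_A$ and $r_A$ for the left and right endpoints of $I_A$. We write $\lambda(A,U)$ and $\rho(A,U)$ for the lengths of the parts of $W(U)$ to the left and to the right of $I_A$.

Consider a cluster $U$ with head $X$ of size $s$ and bead $D$. We maintain the following invariant. If $U$ is a chain, we know the left end of its spine. Otherwise, we know which end of $D=W(U)$ is covered by each visitor other than $X$.

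\paragraph{Entering the Children.}
For each visitor $A\ne X$ with $\hit(A,D),\miss(A,D)>\tau|A|$, we can tell which end of $D$ it covers. If $U$ is not a chain, this is the invariant. If it is, we use Lemma~\ref{lem:bead} with $J$ the union of $D$ and the region of a hanging child.

Let a visitor $A$ cut the region of a child $H$. We obtain estimates of $\lambda(A,H)$ and $\rho(A,H)$ as follows.
\begin{itemize}
\item If $H$ is a hanging chain, its spine is part of that of $U$, and we use Lemma~\ref{lem:spine}.
\item If $H$ is hanging and is not a chain, we use Lemma~\ref{lem:bead} for its bead, with $J=W(U)$.
\item If $H$ is inner, then $A\neq X$, and $A$ covers the same end of $W(H)$ as of $D$. If $H$ is a chain, Case 1 of Lemma~\ref{lem:spine} then tells us the left end of its spine.
\end{itemize}
An endpoint $r_A$ at $U$ enters a child $H$ if $A$ cuts $W(H)$ and $\rho(A,H)$ is large. For $\ell_A$ we use $\lambda(A,H)$. If several children qualify we pick any, and if none does the endpoint stops. The invariant now holds for the children. Since $|I_A|>2\tau|A|$, the properties of our tests give two facts.
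\begin{enumerate}[label=(E\arabic*)]
\item An endpoint that enters $H$ lies in $W(H)$. An endpoint of $A$ that starts at $U$ is within $2\tau|A|$ of $W(U)$.
\item An endpoint of $A$ that stops at $U$ does not lie in the region of a child at distance at least $2\tau|A|$ from both ends of that region.
\end{enumerate}

\paragraph{Classifying the Stopped Endpoints.}
The endpoint $\ell_X$ stops only if no child hangs on the left, and we then call it \emph{left-extreme}. Similarly, a stopped $r_X$ is \emph{right-extreme}.

For a visitor $A\ne X$ we have estimates of $\lambda(A,U)$ and $\rho(A,U)$, either from the parent of $U$ or, for a passenger, from Lemma~\ref{lem:spine}. We describe the treatment of a stopped $r_A$; that of $\ell_A$ is its mirror image. It is left-extreme if the estimate of $\hit(A,W(U))$ is below $3\tau|A|$. Failing that, it is right-extreme if the estimate of $\rho(A,U)$ is below $3\tau|A|$. Otherwise it is \emph{central}.

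By (E1), an extreme endpoint of $A$ is within $4\tau|A|$ of the corresponding end of $W(U)$. A central endpoint lies in $W(U)$, more than $2\tau|A|$ from both ends. With (E2), this gives a third fact.
\begin{enumerate}[label=(E\arabic*),start=3]
\item A central endpoint of $A$ reaches at most $2\tau|A|$ into a hanging child, measured from the end of the child that lies in $I_X$. In particular, it is within $2\tau|A|$ of $D$.
\end{enumerate}
We give a central $r_A$ a \emph{proxy} point in $D$. If $\hit(A,D)$ is not large, this is the left end of $D$. If $A$ cuts $D$ and covers its left end, it is $r_A$ itself. In the other cases it is the right end of $D$. By (E3), the proxy is within $4\tau|A|$ of $r_A$.

\paragraph{Sorting.}
The \emph{marks} of $U$ are its central endpoints and its open inner children. The proxy of such a child is the midpoint of its region.

We can estimate the distance from the left end of $D$ to each proxy within $\tau s$. Indeed, let $A$ be a visitor as in Lemma~\ref{lem:bead}, and say that it covers the left end of $D$. Then $r_A$ is at distance $\hit(A,D)$, and an inner child $H$ has length $\hit(A,W(H))$ to the left of $r_A$. If $A$ cuts $W(H)$, then the midpoint of $W(H)$ is at distance
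\[
\hit(A,D)-\hit(A,W(H))+|W(H)|/2 .
\]
Since $|A|\le s/\tau$, each term, as well as $|D|$, is known within $100\eps s/\tau\le10^{-4}\tau s$. We sort the marks by their estimated distances.

Next, we compare each closed child $H$ with each mark. For an endpoint, we declare $H$ to be on its left if, by our estimates, more than half of $W(H)$ is left of the proxy. For an open child, we apply the same test to the endpoint by which some visitor cuts that child. This comparison is correct, because two children share at most $2\tau s$ candidates and each has at least $99\tau s$. In either case, a declaration about $H$ is wrong only if the midpoint of $W(H)$ is within $\tau s$ of the proxy. We put $H$ in the slot just before the first mark that it is declared to be left of, or in the last slot if there is none. The result is the \emph{middle list}. The \emph{list} of $U$ is
\begin{center}
left-extreme endpoints,\quad left hanging child,\quad middle list,\\
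right hanging child,\quad right-extreme endpoints.
\end{center}

\paragraph{Layouts.}
A \emph{layout} of $U$ is obtained from its list by ordering the closed children within each slot arbitrarily and replacing each child by one of its layouts. If $U$ is closed, then the reverse of a layout is also a layout. The layouts of the root of a tree form the \emph{template} of this tree. They are sequences of endpoints, and they do not depend on $v$.

The \emph{type} of a gap between consecutive endpoints is the set of rows whose two endpoints enclose it. The layout of a closed cluster contains both endpoints of each row that occurs in it. Therefore reversing it, or exchanging it with an adjacent layout of a closed cluster, does not change which types occur. So all layouts of a tree have the same set of gap types.

\begin{lemma}\label{lem:template}
Each root $B$ has a layout whose endpoints can be placed in $S(B)$, in weakly increasing order along $v$, so that:
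\begin{enumerate}[label=(\alph*)]
\item each endpoint of a row $A$ is placed within $O(\tau|A|)$ of its true position;
\item no endpoint is placed in the interior of $S(P)$ for a final root $P$ created before $B$.
\end{enumerate}
Given $v$, this layout can be computed in polynomial time.
\end{lemma}

\begin{proof}
We go up the tree, and place each endpoint once, at the cluster $U$ where it stops. Its place will be in $S(U)$ and not interior to any earlier set $S(U')$. By induction, the endpoints that enter or start at or below a child $H$ are already placed in $S(H)$. We reverse the layout of a closed child if its direction is opposite to that of $U$. Let $s$ be the size of the head of $U$.

Extreme endpoints go to the corresponding ends of $S(U)$. By Lemma~\ref{lem:trim}(a), they move by at most $105\tau|A|$.

We give every item of the middle list a \emph{nominal} position. For a mark, this is the estimated position of its proxy. Let $H$ be a closed child with midpoint $x$. The marks before its slot have nominal positions at most $x+2\tau s$, and those after it at least $x-2\tau s$. So we can give $H$ a nominal position between the two groups and within $2\tau s$ of $x$. We order the children in each slot as $v$ does. Midpoints of children are at least $97\tau s$ apart, so the nominal positions weakly increase along the middle list. The nominal position of each inner child $H$ is interior to $S(H)$.

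Let $M$ be the interval obtained from $S(U)$ by discarding $S(H)$, and everything beyond it, for each hanging child $H$. It contains the trimmed regions of all inner children. We move each central endpoint from its nominal position to the nearest point $y$ of $M$. By (E3) and Lemma~\ref{lem:trim}(a), $y$ is within $O(\tau|A|)$ of the true position. If $y$ is interior to a maximal earlier set $S(H)$, we move it once more.
\begin{itemize}
\item If $H$ is not a child, we move it to the left end of $S(H)$. By Lemma~\ref{lem:trim}(c), this costs at most $101\tau s$.
\item If $H$ is an inner child, we move it to the left end of $S(H)$ if it precedes $H$ in the list, and to the right end otherwise. By (E2), $y$ is within $O(\tau|A|)$ of some end of $W(H)$. It is also on the chosen side of the midpoint, up to $2\tau s$. So it is within $O(\tau|A|)$ of the chosen end.
\end{itemize}
These moves respect the order of the list, and they prove (a). All choices are explicit once $v$ is given.

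For (b), consider an endpoint that stops at $U$. We are done if $P$ was created before $U$. Otherwise, let $H$ be the root at or above $U$ at the time when $P$ was created. Since $B$ is created after $P$, the cluster $H$ later becomes a child. By Lemma~\ref{lem:trim}(b), $S(P)$ is disjoint from $S(H)\supseteq S(U)$.
\end{proof}

\section{Placing the Candidates}\label{sec:placing}

A template does not say which candidates fill its gaps. Nor does it say where a small tree belongs in a large one, as the whole small tree may be noise for the large one. We now make these decisions.

We identify trees with their roots and order them by the creation of the roots. For each tree $B$, Proposition~\ref{pro:union}(a) gives a set $Z_B$ approximating $W(B)$. By Lemma~\ref{lem:trim}(a), $|Z_B\sd S(B)|=O(\tau|Z_B|)$. We treat $Z_B$ as one more row of $B$. Its endpoints come first and last in every layout, and in Lemma~\ref{lem:template} we place them at the ends of $S(B)$.

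True endpoints are integers, so an endpoint that moves by $d$ passes the centers of at most $2d$ candidates. Hence there is $\delta=O(\tau)$ with the following property. Under the placement of Lemma~\ref{lem:template}, each row $X$ differs in at most $\delta|X|$ candidates from the set of candidates whose centers lie between its endpoints. (A center that coincides with an endpoint counts as coming after it.)

\paragraph{The Linear Program.}
Fix an arbitrary layout of each tree. For a row $X$ of a tree $B$, let $J_X$ be the set of gaps between its endpoints. An \emph{item} is a candidate or a tree. Candidates precede all trees, and we put $Z_z=\{z\}$ for a candidate $z$. For each tree $B$ and each item $i$ preceding $B$, the program has a probability distribution $\mu_{i,B}$ on the gaps of $B$ and one more outcome $\bot$, meaning outside $B$. The constraints are
\begin{align}
&\textstyle\sum_{z\in C}|\mu_{z,B}(J_X)-\mathbf 1_X(z)|\le\delta|X|
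&&\text{for rows $X$ of $B$},\label{lp1}\\
&d_{\mathrm{TV}}(\mu_{z,B},\mu_{P,B})\le\mu_{z,P}(\bot)
&&\text{for $z\in C$ and trees $P$ before $B$},\label{lp2}\\
&\mu_{i,B}(J_X)=0
&&\text{for rows $X$ of $B$ with } |Z_i\setminus X|>\delta(|X|+|Z_i|).\label{lp3}
\end{align}
Here $d_{\mathrm{TV}}$ is total variation distance. Constraint~\eqref{lp2} says that a candidate inside $P$ goes wherever $P$ goes.

\begin{lemma}\label{lem:feasible}
The program is feasible.
\end{lemma}

\begin{proof}
Use the placement of Lemma~\ref{lem:template}. The center of each candidate lies in a gap of $B$ or outside $S(B)$. By part (b) of that lemma, the whole interior of $S(P)$ has one such location for each earlier tree $P$. Map each gap to a gap of the same type in the fixed layout, and let $\mu_{i,B}$ be the resulting point mass. Then \eqref{lp1} and~\eqref{lp2} hold. If $P$ is located in $J_X$, then $|S(P)\setminus X|\le\delta|X|$ and $|Z_P\setminus S(P)|\le\delta|Z_P|$. If a candidate $z$ is located there, then $|\{z\}\setminus X|\le\delta|X|$. This gives~\eqref{lp3}.
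\end{proof}

\paragraph{Rounding.}
Take any feasible solution and process the trees in order. Each candidate and each processed tree $i$ has a \emph{content} $Q_i\subseteq C$ of size $w_i$. The contents of the \emph{free} items partition $C$. Initially the free items are the candidates, with $Q_z=\{z\}$. We will show by induction that
\begin{equation}\label{eq:induction}
|Q_i\sd Z_i|\le|Z_i|/100,
\end{equation}
so contents are nonempty.

To process $B$, let $\nu_i$ be the average of $\mu_{z,B}$ over $z\in Q_i$, for each free item $i$. The tree $B$ \emph{absorbs} the free items with $\nu_i(\bot)\le1/20$. They cease to be free, $Q_B$ is the union of their contents, and $B$ becomes free. By~\eqref{lp2}, whenever $P$ is a tree before $B$, and $i$ is $P$ or an item absorbed by $P$,
\begin{equation}\label{eq:follow}
\frac1{w_i}\sum_{z\in Q_i}d_{\mathrm{TV}}(\mu_{z,B},\mu_{P,B})\le\frac1{20}.
\end{equation}

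Each item $i$ absorbed by $B$ needs a gap. A gap $g$ is \emph{usable} for $i$ if $\mu_{i,B}(g)>0$, and $\nu_i$ gives more than $1/4$ both to the gaps up to $g$ and to the gaps from $g$ on, with $g$ included in both. By~\eqref{eq:follow}, the usable gaps have $\nu_i$-mass at least $1-\frac1{20}-\frac1{20}-\frac12=\frac25$. Let $\nu_i'$ be $\nu_i$ conditioned on them. If $\nu_i(J_X)\ge3/4$, then all usable gaps lie in $J_X$.

We group the absorbed items into classes by $2^j\le w_i<2^{j+1}$, and round each class by the method of Shmoys and Tardos~\cite{st}. Lay the masses $\nu_i'(g)$ along a line in the order of the gaps, and cut the line into unit pieces. This is a fractional perfect matching between items and pieces, so its support contains a perfect matching. Put each item in a gap through which it has positive mass in its piece. A segment of length $x$ overlaps fewer than $x+2$ pieces. So the number of items of the class put in $J_X$ is less than $\sum_i\nu_i'(J_X)+2$, with the sum over the class.

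For each row $X$ of $B$, let $X'$ be the union of the contents of the items put in $J_X$. In particular, $Z_B'=Q_B$.

The next lemma shows that the error does not grow with the depth of nesting. A candidate can drift to the wrong side of $X$ only through an undecided item, and the program has already paid for all the content of such an item. Charging whole clusters to the program is reminiscent of the rounding for tree metrics of Cohen-Addad et al.~\cite{cdkpt}.

\begin{lemma}\label{lem:round}
Every row $X$ satisfies $|X\sd X'|\le415\delta|X|$.
\end{lemma}

\begin{proof}
Let $X$ be a row of $B$, and consider the moment just before $B$ is processed. Put $f(z)=\mu_{z,B}(J_X)$. For each item $i$ preceding $B$, let $f(i)$ be the average of $f$ over $Q_i$.

Call $i$ \emph{undecided} if $0.3\le f(i)\le0.7$. By~\eqref{eq:follow}, the average of $|f(z)-f(i)|$ over $Q_i$ is at most $0.1$. So the content of an undecided item contributes at least $0.2w_i$ to the left side of~\eqref{lp1}. Any two contents are nested or disjoint. Hence the contents of undecided items cover at most $5\delta|X|$ candidates in total.

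Let $\widehat X$ be the union of the contents of the free items with $f(i)>1/2$. By~\eqref{eq:follow}, $f$ changes by at most $0.1$ from an item to the tree that absorbs it. So a candidate $z$ that lies in no undecided item has $f(z)>0.7$ if $z\in\widehat X$, and $f(z)<0.3$ otherwise. With~\eqref{lp1}, we get $|X\sd\widehat X|\le7\delta|X|$, and therefore
\begin{equation}\label{eq:cost}
\sum_{i\text{ free}}w_i\min\{f(i),1-f(i)\}=\sum_{z\in C}|f(z)-\mathbf 1_{\widehat X}(z)|\le8\delta|X|.
\end{equation}
A free item with $f(i)\ge19/20$ is absorbed and put in $J_X$. Thus $|\widehat X\setminus X'|\le160\delta|X|$.

It remains to bound $|X'\setminus\widehat X|$. Call an item an \emph{intruder} if it is put in $J_X$ and has $f(i)<3/4$. Its gap is usable, so~\eqref{lp3} gives $|Z_i\setminus X|\le\delta(|X|+|Z_i|)$. By \eqref{lp1} and~\eqref{eq:induction},
\[
\frac{w_i}4<\sum_{z\in Q_i}(1-f(z))\le\delta|X|+|Q_i\setminus X|
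\le2\delta|X|+\Bigl(\delta+\frac1{100}\Bigr)|Z_i|\le2\delta|X|+\frac{w_i}8 .
\]
So every intruder has $w_i\le16\delta|X|$.

Absorbed items with $f(i)\ge3/4$ have $\nu_i'(J_X)=1$ and are put in $J_X$. Hence a class has at most $2+\frac52\sum f(i)$ intruders, where the sum is over its items with $f(i)<3/4$. Only classes with $2^j\le16\delta|X|$ have any. By~\eqref{eq:cost}, the intruders have total content at most
\[
5\sum_{i\text{ free},\,f(i)<3/4}w_if(i)+\sum_{j\ge0:\ 2^j\le16\delta|X|}2^{j+2}\le120\delta|X|+128\delta|X|.
\]
Altogether, $|X\sd X'|\le(7+160+248)\delta|X|$. For $X=Z_B$ and $415\delta\le1/100$, this establishes~\eqref{eq:induction} for $B$ and completes the induction.
\end{proof}

\paragraph{Reading Off Rankings.}
Choose any layout for each tree, and move each absorbed item to a gap of the same type in that layout. List the items that are free at the end in any order. Then recursively replace each tree by the items in its gaps, from first to last. This gives a ranking in which every $X'$ is an interval. Let $v'$ be a ranking obtained from the layouts of Lemma~\ref{lem:template}.

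We say that a row $\tilde X$ \emph{represents} a set $X$ if $|X\sd\tilde X|\le30\tau|X|$. Here we use only the rows chosen from $\F$.

\begin{lemma}\label{lem:agree}
There is an absolute constant $c'$ with the following property. Suppose that $X$, $Y$, and $Z$ are represented by rows, $X$ and $Y$ are disjoint subsets of $Z$, and $|X|,|Y|\ge c'\tau|Z|$. Then $v$ and $v'$ agree on $\{X,Y\}$.
\end{lemma}

\begin{proof}
Choose $\Delta=O(\tau|Z|)$ with $\Delta\ge30\tau|Z|$ so that, for each $T\in\{X,Y,Z\}$, it bounds $|T\sd I_{\tilde T}|$, $|T\sd\tilde T'|$, and the displacements of the endpoints of $\tilde T$ in Lemma~\ref{lem:template}. Choose $c'$ so that $|X|,|Y|\ge40\Delta$.

We first show that the three rows are in one tree. We have $|\tilde X|\le|Z|-39\Delta<|\tilde Z|$, so $\tilde X$ is processed before $\tilde Z$. The region of the cluster where $\tilde X$ starts contains all but $\Delta$ candidates of $I_{\tilde X}$. Its length is at least $38\Delta>101\tau|\tilde Z|$. So the root $U$ at or above this cluster is still live when $\tilde Z$ is processed, and $\hit(\tilde Z,W(U))\ge37\Delta>4\tau|\tilde Z|$. By Lemma~\ref{lem:geometry}(a), $\tilde Z$ cannot be a passenger of another root. Thus it is a passenger of $U$ or the head of the parent of $U$. The same argument applies to $\tilde Y$.

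The intervals $I_{\tilde X}$ and $I_{\tilde Y}$ have length at least $39\Delta$ and share at most $2\Delta$ candidates. So one of them, say $I_{\tilde X}$, both starts and ends at least $37\Delta$ before the other. The corresponding endpoints are in the same order in the layout. Hence $v$ ranks $I_{\tilde X}\setminus I_{\tilde Y}$ above $I_{\tilde Y}\setminus I_{\tilde X}$, and $v'$ ranks $\tilde X'\setminus\tilde Y'$ above $\tilde Y'\setminus\tilde X'$. These sets omit at most $2\Delta$ members of $X$ and of $Y$, respectively, which is at most a twentieth of each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $X\in\F$ is represented by a row $\tilde X$, and we put $X'=\tilde X'$. By Lemmas~\ref{lem:feasible} and~\ref{lem:round}, $|X\sd X'|=O(\tau|X|)=O(\sqrt\eps|X|)$. In particular, $X'$ is nonempty. Any choice of layouts gives the ranking for (a), and Lemma~\ref{lem:agree} gives (b). The algorithm solves polynomially many linear programs and matching problems, all of polynomial size, and none of them involves $v$.
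\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:election}]
We may assume that $\eps$ is small. Let $\F$ consist of those intervals of the first vote that are $3\eps$-clones. We can list them in polynomial time. We run the construction for $\F$ with parameter $3\eps$, and let $E'$ consist of the rankings $v'$.

An $\eps$-clone $X$ is within $\eps|X|$ of an interval $I$ of the first vote. In every vote, $I$ is within $2\eps|X|\le3\eps|I|$ of an interval, so $I\in\F$. As $I$ is within $20\tau|I|$ of a row, this row represents $X$. Lemmas~\ref{lem:round} and~\ref{lem:agree} give (a) and (b).
\end{proof}

\section{Summary, Conclusions, and Future Work}

Up to relative error $O(\sqrt\eps)$, all $\eps$-clones of an election belong to one perfect-clone structure that respects the voters' preferences on local pairs. By~\cite{efs}, one PQ-tree therefore contains approximations of all of them. The rate $\sqrt\eps$ is optimal in the sense of Proposition~\ref{pro:lower}, and the structure can be found in polynomial time, from the votes or from a list of the sets. Our constant $c$ is very large, so these are asymptotic statements, and a practical version would need a finer analysis.

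Several questions remain. Proposition~\ref{pro:lower} uses the agreement with all voters. For the task of finding one good ranking, we do not know whether error $O(\eps)$ is achievable in polynomial time. Our rounding may also remove members from a set, and it would be interesting to know what can be done if one may only add them. Finally, one could ask which guarantees of composition-consistent rules and of algorithms that contract clones carry over from $E'$ to $E$.

\end{document}
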